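# An Accelerated Weight-Splitting Algorithm for Matroid Intersection with $\mathrm O(n^{3/2-\delta})$ Rank Queries

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the unweighted matroid intersection problem for two matroids on $n$ elements, given by rank oracles. A randomized algorithm is presented that always finds a largest common independent set and makes $\tilde{\mathrm O}(n^{3/2-\delta})$ rank queries in expectation, where $\delta=10^{-5}$. The best previous bound in terms of $n$ is $\mathrm O(n^{3/2}\log n)$. The algorithm keeps minimum-weight bases of the two matroids for a split weight vector, which it moves by an accelerated gradient method. The steps are lengthened by a preconditioner learned from the base exchanges that occur during the run. Only oracle queries are counted.

**Keywords:** combinatorial optimization, matroid intersection, query complexity, weight splitting, acceleration

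## 1 Introduction

The *matroid intersection problem* asks for a largest set that is independent in each of two matroids $M_1,M_2$ on a ground set of size $n$. Let $r$ denote the optimal size. Polynomial algorithms go back to J. Edmonds [9], E. L. Lawler [16] and W. H. Cunningham [6]. With rank oracles, the best known bound is $\mathrm O(n\sqrt r\log n)$ queries, due to D. Chakrabarty, Y. T. Lee, A. Sidford, S. Singla and S. C. Wong [4].

The factor $\sqrt r$ comes from a familiar balance. One comes within $n/L$ of the optimum with about $nL$ queries, and then performs $n/L$ augmentations with about $n$ queries each. The same balance appears at the end of the paper of M. Shigeno and S. Iwata [19], whose auction-type algorithm adjusts a split weight vector one element at a time, and in the algorithm of S. Fujishige and X. Zhang [10]. Weight splitting has recently been developed further by T.-W. Tu [21], J. Blikstad and T.-W. Tu [2], C.-C. Huang and Y. Kobayashi [12] and T. Terao [20]. To our knowledge, the exponent $3/2$ has not been lowered.

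In this paper, we show that $\tilde{\mathrm O}(n^{3/2-10^{-5}})$ rank queries suffice in expectation. Here $\tilde{\mathrm O}$ hides powers of $\log n$. The result concerns the unweighted problem, and it improves on [4] when $r$ is close to $n$, for instance when $r=\Omega(n)$. Real arithmetic and random sampling between queries are free.

As in [19], each matroid responds to its own weight vector with a minimum-weight base. There are three differences.

1. All the weights move at once, with momentum. We pay mainly for the elements that enter or leave the bases.
2. When a long step causes many exchanges, we match the exchanged elements and make matched elements move together afterwards. An entropy argument shows that expensive steps then become rare.
3. The matching is found by a random process which seldom pairs elements across a nearly tight set. Tying elements together therefore does not obstruct convergence.

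Several tools are borrowed. The outer iteration is Y. Nesterov's method [18] with inexact gradients [7], and the inner one is a block Frank–Wolfe method [15]. A Frank–Wolfe method was applied to matroid intersection in [4]. The matching process is swap rounding [5]. The entropy potential comes from the cut-matching game [14], and the decomposition in Lemma 13 is standard [13]. Lemma 5 is in the spirit of [8, 17], and Lemma 4 imitates Euler partitions [11]. Updating a greedy vector by bisection is familiar from submodular function minimization [1].

Section 2 collects the facts on minimum-weight bases that we need. Section 3 describes the accelerated algorithm. Section 4 adds the preconditioner and proves the main theorem.

## 2 Preliminaries

Until Theorem 14, we assume that $M_1$ and $M_2$ have rank $r$ and possess a common base. Let $E$ be their ground set, and let $M=M_1\oplus M_2$ be their direct sum on $\bar E=E_1\cup E_2$. The two copies $e_1,e_2$ of $e\in E$ are said to lie *over* $e$. We denote the rank function of $M$ by $\rho$ and its base polytope by $\mathcal P$. Sets are identified with their incidence vectors.

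For $x\in\mathbf R^{\bar E}$, put $\partial x(e)=x(e_1)-x(e_2)$. A base $B$ of $M$ represents a common base if and only if $\partial B=0$. A vector $p\in\mathbf R^E$ defines split weights $\hat p(e_1)=p(e)$ and $\hat p(e_2)=-p(e)$, so that $\hat p(x)=\langle p,\partial x\rangle$.

For $S\subseteq E$, let $f(S)=\max_B\partial B(S)$ and $\bar S=S_1\cup(E\setminus S)_2$. Every base $B$ satisfies
$$f(S)-\partial B(S)=\rho(\bar S)-|B\cap\bar S|\ge0. \tag{2.1}$$
If $b(E)=0$, the polymatroid intersection theorem [9] gives
$$\min_{y\in\mathcal P}\|b+\partial y\|_1=2\max_{S\subseteq E}\{-b(S)-f(S)\}. \tag{2.2}$$

We use three standard facts, of which the first two are due to R. A. Brualdi [3].

- For bases $B,B'$, there is a bijection $e\mapsto e'$ from $B\setminus B'$ to $B'\setminus B$ such that each $B-e+e'$ is a base.
- For each $e\in B\setminus B'$, there is $e'\in B'\setminus B$ such that both $B-e+e'$ and $B'+e-e'$ are bases. This is called a *symmetric exchange*.
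- The $u$-minimum bases form a matroid $M^u$. It is the direct sum of the minors $(M/\{u<t\})|\{u=t\}$.

**Lemma 1** ([4])**.** *A $(1-\varepsilon)$-approximate largest common independent set can be found with $\mathrm O(n\varepsilon^{-1}\log n)$ rank queries. With $\mathrm O(n\log n)$ rank queries, a common independent set can be enlarged by one or shown to be largest.*

Let $G(u)$ be the $u$-minimum base, with ties broken by a fixed generic infinitesimal perturbation. The *margin* $m(e)$ is the least increase in weight caused by a single exchange in $G(u)$ that involves $e$. It is $\infty$ if there is no such exchange. By the bijection above, $m(e)$ is also the absolute difference between the minimum weights of bases with and without $e$.

**Lemma 2.** *In any matroid, let $G=G(u)$ and $G'=G(u')$, and let $m$ be the margin for $u$.*

(1) *Every base $B$ satisfies $u(B)-u(G)\ge\frac12\sum_{e\in B\triangle G}m(e)$.*

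(2) *Every $e\in G\triangle G'$ has $m(e)\le2\|u-u'\|_\infty$. Moreover, $m(e)\le|u'(e)-u(e)|$ if $u'\ge u$ and $e\in G\setminus G'$, or if $u'\le u$ and $e\in G'\setminus G$.*

(3) *If $\psi$ is integral and $B$ is the $u$-minimum base of $M^\psi$, then $|B\triangle G|\le2(\psi(G)-\psi(B))$.*

**Proof.** Statement (1) follows from the bijection. If an inequality in (2) fails, then under $u'$ the element $e$ is still strictly lightest in its fundamental cocircuit, or strictly heaviest in its fundamental circuit. Its status therefore does not change. For (3), follow $G(u+t\psi)$ as $t$ grows from $0$ to $\infty$. It changes by single exchanges, each of which lowers $\psi$ by at least one. ∎

**Lemma 3.** *Suppose that a base $B$ is known.*

(1) *If $u$ takes $K$ distinct values, a $u$-minimum base $B'$ nearest to $B$ can be found with $\tilde{\mathrm O}(K+|B\triangle B'|)$ queries.*

(2) *If $\|u\|_\infty\le U$ and $0<\theta\le U$, then $G(u)$ can be found with $\tilde{\mathrm O}(U/\theta+|B\triangle G(u)|+|\{e: m(e)\le\theta\}|)$ queries.*

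**Proof.** (1) Sort the elements by $u$, putting those of $B$ first among equals. The order consists of at most $2K$ runs, each inside or outside $B$. Two prefix ranks tell how many elements of an interval the greedy algorithm accepts. Within a run, this reveals the number of disagreements with $B$, and bisection locates them.

(2) Apply (1) to $u'=\lfloor u/\theta\rfloor$. Since $G(u)$ is $u'$-minimum, we have $|B\triangle B'|\le|B\triangle G(u)|$. Let $Y$ consist of the elements that are neither loops nor coloops of $M^{u'}$. Their margins are at most $\theta$.

Consider one level $C=\{u'=t\}$, and put $S=\{u'<t\}$. A set $X\subseteq C\setminus B'$ meets $Y$ if and only if $\rho(S\cup X)>\rho(S)$. A set $X\subseteq C\cap B'$ meets $Y$ if and only if $\rho((S\cup C)\setminus X)>\rho(S\cup C)-|X|$. Thus bisection finds $Y$. It remains to run the greedy algorithm on $Y$. ∎

The next lemma rounds a fractional solution almost without loss.

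**Lemma 4.** *Let $y$ be a given convex combination of polynomially many bases $B^1,B^2,\dots$ of $M$, and put $\Upsilon=\sum_j|B^j\triangle B^{j+1}|$. A base $B$ with $\|\partial B\|_1\le\|\partial y\|_1+1$ can be found with $\tilde{\mathrm O}(\Upsilon)$ queries.*

**Proof.** By repeating the bases in their given order, form a list of length $2^h$, $h=\mathrm O(\log n)$, whose mean is within $\ell_1$-distance one of $y$. We halve the list $h$ times without increasing the $\ell_1$-norm of its mean $\partial$-value.

Group the list into consecutive pairs $(B,B')$, and call the elements of $B\triangle B'$ *open* in that pair. Let $e$ be open, say $e\in B\setminus B'$. There is $e'\in B'\setminus B$ such that $B'+e-e'$ is a base, and there is one such that $B-e+e'$ is a base. Either is found by bisection, and either replacement closes both $e$ and $e'$.

Let $v$ be the sum of $\partial B$ over the list. A replacement changes the coordinate of $v$ under $e$ by $\pm1$, with a sign of our choice. It changes one other coordinate by the opposite amount. Each coordinate of $v$ has the parity of the number of open occurrences over it.

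While some coordinate is odd, move it towards zero. This does not increase $\|v\|_1$. When all coordinates are even and open elements remain, make any replacement, changing $v$ by $\chi_a-\chi_b$, say. Now $v(b)$ is odd, so we can add one to it, which moves the $-1$ to another coordinate. Continue until the $-1$ falls on $a$, at which point $v$ is restored.

Eventually the two bases of every pair coincide, and we keep one of them. Each base kept lies between the intersection and the union of its block of the original list. Hence each halving has at most $\Upsilon$ open occurrences. ∎

## 3 The Accelerated Weight-Splitting Algorithm

Throughout, $n$ is sufficiently large, and
$$\gamma=n^{1/25000},\qquad L=\gamma^{1/4}\sqrt n,\qquad R=L/\gamma^3,\qquad N=\gamma^2\sqrt R,\qquad \ell=1+8\ln n.$$
We omit the rounding of parameters to integers. Our target number of queries is
$$\gamma^2RL^2=n^2/L=n^{3/2-10^{-5}}.$$

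Using Lemma 1, we first find a base $B_0$ of $M$ with $\|\partial B_0\|_1\le2n^{0.6}$. This takes $\tilde{\mathrm O}(n^{1.4})$ queries.

For each $i=1,\dots,N$, give each $e\in\bar E$ a *length* $1+4\ln n+\xi_i(e)$, where the $\xi_i(e)$ are independent with density $\frac12\exp(-|t|)$. Let $c_i(e)$ be this length if $e\notin B_0$, and its negative otherwise. Put $G_i(p)=G(c_i+\hat p)$, and let $m_i(e,p)$ be the corresponding margin. The symbol $\operatorname{avg}$ denotes an arithmetic mean, here over $i$.

**Lemma 5.** *There is a constant $C\ge1$ such that the following holds with probability $1-\mathrm o(1)$, where $\nu=Cn\ln n/N$. All lengths lie in $[1,\ell]$, and for every $p$ with $\|p\|_\infty\le n$ and every $s\ge0$:*

(1) *$\operatorname{avg}|\{e: m_i(e,p)\le h(e)\}|\le2\|h\|_1+\nu$ for every $h\in\mathbf R_+^{\bar E}$;*

(2) *$\operatorname{avg}|\{e\in K_i: m_i(e,p)\le s\}|\le2s\operatorname{avg}|K_i|+\nu$ whenever $K_i=K\cap(G_i(p)\triangle B_0)$ for a set $K\subseteq\bar E$;*

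(3) *the inequality in (2) also holds whenever the $K_i$ are unions of classes of one partition of $\bar E$ into at most $n/N$ classes.*

**Proof.** The bound on the lengths is immediate. Fix $p$ and thresholds $h_i(e)$, which may depend on the base $G_i(p)$. For every $i$, condition on $G_i(p)$ and on the weights outside it. The weights inside the bases are then independent. Each is conditioned only to be below the other weights in its fundamental cocircuit.

We have $\Pr(\xi\le t-h)\ge\exp(-h)\Pr(\xi\le t)$ for all $t$. Hence $m_i(e,p)\le h_i(e)$ has conditional probability at most $h_i(e)$. By the Chernoff bound, the number of these events exceeds twice the sum of the thresholds plus $t$ with probability at most $\exp(-t)$. The elements outside the bases are treated in the same way, using fundamental circuits.

Thresholds above one are trivial. If $p$, $h$ and $s$ are restricted to multiples of $n^{-4}$, there are $\exp(\mathrm O(n\log n))$ statements in (1)–(3), so a union bound applies. Rounding a general $p$ changes margins by $\mathrm O(n^{-3})$. It changes the bases only in elements of margin $\mathrm O(n^{-3})$, which are counted by (1). Enlarging $C$ absorbs these effects. ∎

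From now on the lengths are fixed and satisfy Lemma 5. In particular, the lemma applies to vectors $p$ that depend on the lengths.

A *profile* is a tuple $x=(x_1,\dots,x_N)\in\mathcal P^N$. Put $d(x,y)=\operatorname{avg}\|x_i-y_i\|_1$. For a given *offset* $b\in[-1,1]^E$, define
$$g(x)=b+\operatorname{avg}\partial x_i,\qquad \mathcal L(x,p)=\operatorname{avg}c_i(x_i-B_0)+\langle p,g(x)\rangle .$$
The first term of $\mathcal L$ lies in $[0,2n\ell]$. The minimum $F(p)=\min_x\mathcal L(x,p)$ is attained by the profile $\mathbf G(p)=(G_i(p))_i$. Write $\operatorname{gap}_p(x)=\mathcal L(x,p)-F(p)$. Lemmas 2 and 5(1) give
$$d(x,\mathbf G(p))\le2\operatorname{gap}_p(x)/s+4ns+\nu\qquad(s>0), \tag{3.1}$$
$$d(\mathbf G(p),\mathbf G(p'))=\mathrm O(\|p-p'\|_1+\nu). \tag{3.2}$$
For (3.2), pass through the coordinatewise maximum of $p$ and $p'$, and apply Lemma 2(2) in each summand of $M$.

Let $Q$ be a symmetric positive definite matrix with nonnegative entries and row sums $\lambda$, where $1\le\lambda\le\gamma^6$. Write $\|g\|_Q^2=g^\top Qg$, and define
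$$\Phi_a(x)=\mathcal L(x,a)+\tfrac12\|g(x)\|_Q^2,\qquad V(a)=\min_x\Phi_a(x).$$
For a minimizer $x^*$, put
$$g^*=g(x^*),\qquad p^*=a+Qg^*,\qquad \sigma=\|g^*\|_Q^2,\qquad D=d(x^*,\mathbf G(a)).$$
These four quantities are used only in the analysis. Optimality means that $\operatorname{gap}_{p^*}(x^*)=0$. Therefore
$$\Phi_a(x)-V(a)=\operatorname{gap}_{p^*}(x)+\tfrac12\|g(x)-g^*\|_Q^2,\qquad F(a)\le V(a)\le F(p^*). \tag{3.3}$$
By (3.1) and (3.2), we also have $d(x^*,\mathbf G(p^*))\le\nu$ and
$$D=\mathrm O(\sqrt{n\lambda\sigma}+\nu). \tag{3.4}$$

Call $\varepsilon=\Phi_a(x)-V(a)$ the *error* of $x$, and let $g=g(x)$. By (3.3), $\|g\|_Q^2\le2\sigma+4\varepsilon$ and $\sigma\le2\|g\|_Q^2+4\varepsilon$. Applying (3.3) to an arbitrary profile and completing the square, we obtain
$$V(a+Qg)\ge V(a)+\tfrac12\sigma-\tfrac12\|g-g^*\|_Q^2\ge\Phi_a(x)+\tfrac14\|g\|_Q^2-3\varepsilon. \tag{3.5}$$

The following procedure approximately minimizes $\Phi_a$. It keeps $T$ bases for each index $i$, and $x_i$ is their mean.

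**Procedure** *balance*$(a,T)$

1. For each $i$, let all $T$ bases be $G_i(a)$.
2. For $\theta=\lambda,\lambda/2,\lambda/4,\dots$, as long as $\theta\ge4\lambda/(NT)$, repeat steps 3–5 $6NT$ times.
3. Choose one of the $NT$ bases uniformly, say $X$ with index $i$. Put $u=c_i+\hat p$, where $p=a+Qg(x)$.
4. Obtain $\tilde u$ by raising $u$ outside $G_i(a)$ and lowering it inside. Each entry moves by an amount in $[\theta,2\theta)$, chosen so that it becomes a multiple of $\theta$.
5. Replace $X$ by a $\tilde u$-minimum base, found from $G_i(a)$ by Lemma 3(1).

**Lemma 6.** *Suppose that $\|a\|_\infty=\mathrm O(\lambda R)$ and that $\mathbf G(a)$ is known. In expectation, the output $x$ of balance has error $\mathrm O(\lambda D/(NT))$ and satisfies $d(x,\mathbf G(a))=\mathrm O(D)$, and the number of queries is $\tilde{\mathrm O}(NTD+(NT)^2R)$. Each output base with index $i$ is minimum for a known vector $\tilde u$ with $\|\tilde u-c_i-\hat a\|_\infty\le4\lambda$.*

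**Proof.** Put $\Psi=\Phi_a(x)-V(a)+\frac\theta2d(x,\mathbf G(a))$. Suppose that $X$ is replaced by $X^+$. Let $j$, $j^+$ and $j^*$ be the $\ell_1$-distances of $X$, $X^+$ and $x_i^*$ from $G_i(a)$. Then
$$u(X^+)+\theta j^+\le u(x^*_i)+2\theta j^*.$$
The increase of $\Phi_a$, multiplied by $NT$, is at most $u(X^+-X)+\frac{\lambda}{NT}(j+j^+)$. Since $\lambda/(NT)\le\theta/4$,
$$NT(\Psi^+-\Psi)\le u(x_i^*-X)+2\theta j^*-\tfrac\theta4(j+j^+).$$
By convexity, the mean of $u(x_i^*-X)$ over the random choice is at most $V(a)-\Phi_a(x)$. Thus
$$NT\cdot\mathbf E[\Psi^+-\Psi]\le-\tfrac12\Psi+2\theta D-\tfrac\theta4\mathbf Ej^+. \tag{3.6}$$

Initially $\Psi\le2\lambda D$, by convexity and $\|Qg\|_\infty\le2\lambda$. If a phase starts with $\mathbf E\Psi\le10\theta D$, then by (3.6) it ends with $\mathbf E\Psi\le(10\exp(-3)+4)\theta D\le5\theta D$. So the hypothesis persists when $\theta$ is halved, which proves the first two bounds.

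Summing (3.6) shows that the numbers $j^+$ of a phase total $\mathrm O(NTD)$ in expectation. Each $\tilde u$ takes $\mathrm O(\lambda R/\theta)=\mathrm O(NTR)$ values, which gives the query bound. The last assertion follows from steps 1, 3 and 4. ∎

The main iteration is as follows.

**Algorithm** *accelerated-weight-splitting*
*input*: an offset $b$ and parameters $\lambda\le\gamma^6$, $T\le\gamma^2$

1: **begin**
2: $\quad p:=0,\ z:=0,\ Q:=\lambda I$;
3: $\quad$**for** $t:=0$ **to** $R-1$ **do begin**
4: $\qquad a:=((4R+t)p+z)/(4R+t+1)$;
5: $\qquad$compute $\mathbf G(a)$ from its previous value by Lemma 3(2), with $\theta=1/\sqrt R$;
6: $\qquad x\leftarrow\mathit{balance}(a,T)$;
7: $\qquad g:=g(x),\ p:=a+Qg$;
8: $\qquad z:=$ the point of $[-\sqrt\lambda R,\sqrt\lambda R]^E$ nearest to $z+RQg$ in the norm $\|\cdot\|_{Q^{-1}}$
9: $\quad$**end**;
10: $\quad$output the mean $\bar x\in\mathcal P$ of the vectors $x_i$ over all indices and iterations
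11: **end**.

Clearly $\|a\|_\infty=\mathrm O(\lambda R)$ throughout. We attach the subscript $t$ to the quantities of iteration $t$, where $p_t$ and $z_t$ are the values at its start. Put
$$\bar g=b+\partial\bar x,\qquad \Gamma_t=\Phi_{p_t}(x_t)-V(p_t)\ge0,\qquad \Lambda_t(q)=(4R+t)V(p_t)-\frac{\|z_t-q\|^2_{Q^{-1}}}{2R}.$$

**Lemma 7.** *Let $\|q\|_\infty\le\sqrt\lambda R$. Let $x_t$ be any profile, with error $\varepsilon_t$, and suppose that*
$$V(p_{t+1})\ge\Phi_{a_t}(x_t)+\tfrac14\|g_t\|_Q^2-3\varepsilon_t+\kappa_t$$
*for some $\kappa_t\ge0$. Then*
$$\Lambda_{t+1}(q)-\Lambda_t(q)\ge\langle q,g_t\rangle+R\left(\Gamma_t+\kappa_t+\tfrac12\|g_t\|_Q^2-15\varepsilon_t\right).$$

**Proof.** Since $\Phi_a$ is affine in $a$,
$$(4R+t+1)\Phi_{a_t}(x_t)\ge(4R+t)(V(p_t)+\Gamma_t)+\langle z_t,g_t\rangle.$$
The projection in line 8 does not increase the distance to $q$. Hence the quadratic term subtracted in $\Lambda$ grows by at most $\langle z_t-q,g_t\rangle+\frac R2\|g_t\|_Q^2$. Combine these two bounds with the hypothesis. ∎

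By (3.5), line 7 satisfies the hypothesis with $\kappa_t=0$. Define
$$\mathcal E=\mathbf E\sum_t\left(\Gamma_t+\kappa_t+\|g_t\|_Q^2+\varepsilon_t\right),\qquad \mathcal D=\mathbf E\sum_tD_t.$$
Note that $\mathbf E\sum_t\sigma_t\le4\mathcal E$. List the bases that make up $\bar x$ by index $i$, and for each index by time. Let $\Upsilon$ be the quantity of Lemma 4 for this list.

**Lemma 8.** *The expected number of queries and $\mathbf E\Upsilon$ are both $\tilde{\mathrm O}(\gamma^2RL^2+NT\mathcal D+N\sqrt R\,\mathcal E)$.*

**Proof.** With respect to $\Phi_{p_{t+1}}$, the profile $x_{t+1}$ has error $\Gamma_{t+1}$. By (3.5), the profile $x_t$ has error at most $\|g_t\|_Q^2+3\varepsilon_t$. By (3.3), these errors bound the gaps of the two profiles at one common vector. Applying (3.1) with $s=1/\sqrt R$, together with Lemma 6, we get
$$\mathbf E\sum_td(\mathbf G(a_t),\mathbf G(a_{t+1}))=\mathrm O(\mathcal D+\sqrt R\,\mathcal E+n\sqrt R+R\nu).$$
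Multiplied by $N$, this bounds the changes of bases in line 5. By Lemma 5(1), the other terms of Lemma 3(2) amount to $\tilde{\mathrm O}(N(\lambda R^{3/2}+n/\sqrt R+\nu))=\tilde{\mathrm O}(\gamma^2L^2)$ per iteration. In line 6 we have $(NT)^2R\le\gamma^2L^2$.

Finally, $\Upsilon$ is bounded by the triangle inequality through the bases $G_i(a_t)$. Passing from one index to the next adds $\mathrm O(Nn)$ in total. ∎

**Corollary 9.** *Suppose that $\min_{y\in\mathcal P}\|b+\partial y\|_1=\tilde{\mathrm O}(n/R)$, and let $\lambda=T=1$. Then $\mathbf E\|b+\partial\bar x\|_1=\tilde{\mathrm O}(n/R)$. The expected number of queries and $\mathbf E\Upsilon$ are $\tilde{\mathrm O}(\gamma^2RL^2)$.*

**Proof.** Here $\|p_R\|_\infty\le3R$, so evaluating $\Phi_{p_R}$ at the best $y$ gives $V(p_R)\le\tilde{\mathrm O}(n)$. Also $V(0)\ge0$. Summing Lemma 7 with $q=0$ yields $\mathcal E\le\tilde{\mathrm O}(n)+\mathrm O(\mathcal D/N)$. By (3.4), $\mathcal D=\mathrm O(\sqrt{nR\mathcal E}+R\nu)$. Hence $\mathcal E=\tilde{\mathrm O}(n)$ and $\mathcal D=\tilde{\mathrm O}(n\sqrt R)$, and Lemma 8 applies. Summing Lemma 7 with $q=R\operatorname{sign}(\bar g)$ gives $R\,\mathbf E\|\bar g\|_1=\tilde{\mathrm O}(n)$. ∎

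## 4 Preconditioning Approach

Corollary 9 reaches accuracy $n/R$, whereas we need $n/L$. This calls for the longer step $\lambda=(L/R)^2=\gamma^6$, which is affordable if $D_t=\tilde{\mathrm O}(\nu)$ in almost all iterations. We arrange this by modifying $Q$ during the run.

In this section $b=0$, $\lambda=\gamma^6$, $T=\gamma^2$ and
$$Q=\beta^{-1}I+(\lambda-\beta^{-1})PP^\top,$$
where $P$ is doubly stochastic and initially $P=I$. Since $b=0$, the function $F$ is 1-Lipschitz in the $\ell_1$-norm. The remaining parameters are
$$\beta=\gamma^{86},\quad W=\gamma^{195},\quad \pi=\gamma^{-36},\quad \omega=\gamma^{-70},\quad T'=\gamma^{20},$$
$$w=\gamma^7,\quad s=\gamma^{22}/N,\quad \mu=\gamma^{34}/N,\quad k=8sn^{0.65},\quad \eta=\gamma^{-23}.$$

The iterations are divided into $W$ *epochs* of equal length. In an iteration, a *cell* is the set of elements $e\in\bar E$ for which $\hat a(e)$ lies in a given interval $[2wj,2w(j+1))$, $j\in\mathbf Z$. There are $\mathrm O(\lambda R)\le n/N$ nonempty cells. A cell is *crowded* if it has more than $n^{0.65}$ elements. Let $K$ be the union of the crowded cells.

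Three operations are added to the algorithm.

**Probe.** In each iteration, with probability $\pi$, line 6 is replaced by the following. Call *balance*$(a,T')$, obtaining $x$. Treat each of its $NT'$ bases $X$, with index $i$ and vector $\tilde u$, as follows.

1. Put $Z=X\triangle G_i(a)$. Obtain $Z'$ from $Z$ by deleting every element that belongs to more than $\mu NT'$ of the sets $Z$, and every cell that contains more than $2k$ elements of this $Z$.
2. Put $\psi=\lfloor\tilde u/w+\zeta\rfloor$, where $\zeta\in[0,1]$ minimizes $\psi(G_i(a))-\psi(X)$. Note that $X$ is $\psi$-minimum.
3. Let $X'$ be the $(c_i+\hat a)$-minimum base among the bases of $M^\psi$ that agree with $X$ outside $Z'$. The greedy algorithm finds it with $|Z'|$ queries.

The bases $X'$ form a profile $x'$. The iteration continues with the profile $(1-\omega)x+\omega x'$.

A class on which $\psi$ is constant is called a *band*. Since $\|\tilde u-\hat a\|_\infty\le4\lambda+\ell$, a band meets at most two cells. It therefore contains at most $4k$ elements of $X\triangle X'$.

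**Compress.** After line 8, independently with probability $W/R$, do the following. Let $\Omega\subseteq\mathbf R$ consist of the points within distance one of the interval of a crowded cell, together with their negatives. Put $\varphi(v)=\int_0^v\mathbf 1_\Omega$ and $a'=a-\eta\varphi(a)$, where $\varphi$ acts coordinatewise. Compute
$$\kappa_t=\max\{0,\ F(a')-\Phi_a(x_t)-\|g_t\|_Q^2\}.$$
If $\kappa_t>0$, set $p:=a'$. In all other iterations $\kappa_t=0$.

**Link.** At the end of an epoch, select at most one of its probes, each with probability $W/(2\pi R)$. Select none if the epoch has more than $2\pi R/W$ probes. If none is selected, put $A=I$.

Otherwise, merge each pair $(X,X')$ of the selected probe. While $X\ne X'$, find a symmetric exchange $e,e'$ in $M^\psi$ and record $\{e,e'\}$ as *matched*. According to a fair coin, either replace $X$ by $X-e+e'$ or replace $X'$ by $X'+e-e'$. Matched elements lie in the same band and in the same summand of $M$, so each exchange is found with $\mathrm O(k)$ queries. The merging is done on copies and does not affect $\bar x$.

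For distinct $e,e'\in E$, let $A(e,e')$ be the number of matched pairs over $\{e,e'\}$, divided by $4\mu NT'$. These entries have row sums at most $1/2$. Complete the diagonal so that $A$ is doubly stochastic.

Finally, compute $\mathbf G(p)$, call $x\leftarrow\mathit{balance}(p,T)$ and set $p:=p+Qg(x)$. Then set $P:=AP$, update $Q$, and set $z:=Qz/\lambda$.

None of these operations spoils the bounds $\|a\|_\infty=\mathrm O(\lambda R)$ and $\|z\|_\infty\le L$.

A probe is called *useful* if the matrix $A$ that it would produce always satisfies
$$\sum_{\{e,e'\}}A(e,e')\,\|P_e-P_{e'}\|_1\ge\gamma^{-91}n/4, \tag{4.1}$$
where $P_e$ is row $e$ of $P$.

We classify an iteration by the state at its start. It is *good* if $D\le\nu\ln n$. Otherwise it has one of the following types.

- Type I: $\sigma>\gamma^{12}n/R$.
- Type II: it is not of type I, and $\operatorname{avg}|K\cap(G_i(a)\triangle B_0)|>\gamma^{-22}n$.
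- Type III: it is of neither type.

In types II and III, the vector $\Delta=p^*-a$ and the distance $D$ satisfy
$$\|\Delta\|_2^2\le\lambda\sigma\le\gamma^{22}n/N^2,\qquad \|\Delta\|_1\le\gamma^{11}n/N,\qquad D=\mathrm O(\gamma^{11}n/N). \tag{4.2}$$

We also record the effect of a probe on the error. We have $\mathcal L(x',a)\le\mathcal L(x,a)$ and $\|g(x')-g(x)\|_\infty\le2\mu$. Thus $\Phi_a(x')-\Phi_a(x)\le\frac12\|g(x)\|_Q^2+4\lambda\mu^2n$. By convexity and Lemma 6, every iteration satisfies, conditionally on its starting state,
$$\mathbf E\varepsilon_t\le\mathrm O(\gamma^2D_t/\sqrt R)+\omega\sigma_t+4n/R. \tag{4.3}$$

**Lemma 10.** *In an iteration of type II, $\mathbf E\kappa_t\ge\gamma^{-46}nW/R$.*

**Proof.** There are at most $2n^{0.35}$ crowded cells, so $|\varphi|=\mathrm O(wn^{0.35})$. The function $\varphi$ is odd, nondecreasing and 1-Lipschitz.

Take the exchange bijection $e\mapsto e'$ from $G_i(a)\setminus B_0$ to $B_0\setminus G_i(a)$. Since $G_i(a)$ is minimum and all lengths are at least one, $\hat a(e')\ge\hat a(e)+2$. Hence $\varphi(\hat a(e'))-\varphi(\hat a(e))$ is nonnegative, and it is at least one if $e$ or $e'$ lies in $K$. Using $\|\partial B_0\|_1\le2n^{0.6}$, we get
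$$-\langle\varphi(a),g(\mathbf G(a))\rangle\ge\tfrac12\gamma^{-22}n-\mathrm O(wn^{0.95})\ge\tfrac13\gamma^{-22}n.$$

Next we bound $\operatorname{gap}_{a'}(\mathbf G(a))$. Put $u=c_i+\hat a$. The vector $u-\eta\varphi(u)$ has the same order as $u$, and its margins are at least half as large. It differs from $c_i+\hat a'$ by at most $\eta\ell$ in each coordinate. Consequently, every element of $G_i(a)\triangle G_i(a')$ has $m_i(e,a)\le4\eta\ell$, and the gap is at most $\eta\ell$ times the average number of these elements. Lemma 5(1) yields
$$F(a')\ge F(a)+\tfrac13\gamma^{-45}n-\eta\ell(16n\eta\ell+\nu)\ge F(a)+\tfrac14\gamma^{-45}n.$$

By (3.3), $F(a)\ge V(a)-\|\Delta\|_1$. By (4.2) and (4.3), both $\|\Delta\|_1$ and $\mathbf E(\varepsilon_t+\|g_t\|_Q^2)$ are $\mathrm o(\gamma^{-46}n)$. The claim follows, since *compress* is called with probability $W/R$. ∎

**Lemma 11.** *A probe made in an iteration of type III is useful with probability at least $1/2$.*

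**Proof.** By Lemma 6 and (4.2), the output $x$ of *balance*$(a,T')$ has expected error $\mathrm O(\gamma^{-3}n/N^2)$. With probability at least $1/2$ the error is at most $n/N^2$, which we now assume. By (3.1) and (3.3), $d(x,\mathbf G(p^*))=\mathrm O(\nu)$. Therefore $\operatorname{avg}|Z|=D+\mathrm O(\nu)$, where the average is over the $NT'$ bases.

We first show that
$$\operatorname{avg}|Z\setminus Z'|=\mathrm O(\nu). \tag{4.4}$$
Obtain $p^\circ$ from $a$ by adding only those coordinates of $\Delta$ whose absolute value is at most $s$. Then $\|p^*-p^\circ\|_1\le\|\Delta\|_2^2/s\le n/N$. Put $Y_i=G_i(a)\triangle G_i(p^\circ)$. By (3.2), $\operatorname{avg}|Z\setminus Y_i|=\mathrm O(\nu)$. The elements of $Y_i$ have margin at most $2s$ at both $a$ and $p^\circ$.

At most $\operatorname{avg}|Z|/\mu=\mathrm O(\gamma^{-23}n)$ elements are deleted for belonging to too many sets $Z$. By Lemma 5(1), they contribute $\mathrm O(s\gamma^{-23}n+\nu)=\mathrm O(\nu)$ to $\operatorname{avg}|Y_i|$.

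It remains to count the deleted cells. Each element of $Y_i$ lies in $G_i(a)\triangle B_0$ or in $G_i(p^\circ)\triangle B_0$. On average, both of these sets have $\mathrm O(\gamma^{-22}n)$ elements in $K$, by the definition of type III, (3.2) and (4.2). Lemma 5(2) therefore gives $\operatorname{avg}|Y_i\cap K|=\mathrm O(\nu)$.

Call an uncrowded cell *congested* for $i$ if more than $k$ of its elements have $m_i(e,a)\le2s$. Let $J$ be the average number of such elements in congested cells. Lemma 5(3) gives $J\le4sn^{0.65}J/k+\nu$, so $J\le2\nu$.

Call an element of $Z$ *exceptional* if it lies outside $Y_i$, in a crowded cell, or in a congested cell. On average there are $\mathrm O(\nu)$ exceptional elements. Every cell has at most $k$ other elements of $Z$. Hence, in a deleted cell, at least half of the elements of $Z$ are exceptional. This proves (4.4).

Next we show that $x'$ is near $\mathbf G(a)$. Averaging over $\zeta$ gives
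$$\psi(G_i(a))-\psi(X)\le\frac{\tilde u(G_i(a))-\tilde u(X)}{w}\le\frac{4\lambda}{w}|Z|.$$
Add to $\psi$ a unit penalty for each disagreement with $X$ outside $Z'$. The minimum bases of the resulting integral vector are exactly those allowed in step 3 of the probe. Lemma 2(3) and (4.4) give
$$d(x',\mathbf G(a))=\mathrm O(D/\gamma+\nu)=\mathrm o(D).$$
It follows that $d(x',\mathbf G(p^*))\ge D/2\ge\frac12\nu\ln n$. By (3.1) with parameter $1/N$, we get $\operatorname{gap}_{p^*}(x')\ge3n/N^2$. On the other hand, $\operatorname{gap}_{p^*}(x)\le n/N^2$ and $\mathcal L(x',a)\le\mathcal L(x,a)$. Hence $\langle\Delta,g(x')-g(x)\rangle\ge2n/N^2$. Whatever pairs are matched,
$$\sum_{\{e,e'\}}A(e,e')\,|\Delta(e)-\Delta(e')|\ge\frac{2n}{4\mu N^2}=\frac{\gamma^{-34}n}{2N}. \tag{4.5}$$

Write $\Delta=g^*/\beta+Ph$, where $h=(\lambda-\beta^{-1})P^\top g^*$. We have $\|g^*/\beta\|_1\le\sqrt{n\sigma/\beta}\le\gamma^{-35}n/N$ and $\|h\|_2^2\le\lambda\sigma$. Let $h'$ retain the coordinates of $h$ whose absolute value is at most $\gamma^{57}/N$. Then $\|P(h-h')\|_1\le\gamma^{-35}n/N$.

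Thus replacing $\Delta$ by $Ph'$ in (4.5) loses at most half of the right-hand side. Since $|(Ph')(e)-(Ph')(e')|\le\|P_e-P_{e'}\|_1\,\gamma^{57}/N$, inequality (4.1) follows. ∎

Let $P_j$ be the value of $P$ after the $j$-th link operation.

**Lemma 12.** *For the modified algorithm, the expected number of queries and $\mathbf E\Upsilon$ are $\tilde{\mathrm O}(\gamma^2RL^2)$. Moreover, there is a random variable $\Xi\ge0$ with $\mathbf E\Xi=\tilde{\mathrm O}(n)$ such that, simultaneously for all $q$ with $\|q\|_\infty\le L$,*
$$\langle q,\bar g\rangle\le\Xi+\frac1{2R^2}\Bigl(\frac{\|q\|_2^2}{\lambda}+\beta\sum_{j=1}^Wq^\top(I-P_jP_j^\top)q\Bigr). \tag{4.6}$$

**Proof.** Lemma 7 remains applicable after *compress*, because $V(a')\ge F(a')$. We examine the effect of *link* on the two terms of $\Lambda$.

The new $V$ is at least $F$. Hence, by (3.3), $V(p)$ decreases by at most $\|Q(g-g^*)\|_1\le\sqrt{2n\lambda\varepsilon}$, where $\varepsilon$ is the error of the call to *balance* in *link*. Lemma 6 with $D\le2n$ bounds the expectation of this *loss* by $\mathrm O(\gamma^4nR^{-1/4})$. The $W$ losses thus total $\mathrm o(n)$ in expectation.

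For the second term, let $Q'$ be the new matrix, and put $H=Q'/\lambda$ and $v=z-q$. Then $0\prec H\preceq I$, and
$$\begin{aligned}
\lambda\|Hz-q\|_{Q'^{-1}}^2&=v^\top Hv-2v^\top(I-H)q+q^\top(I-H)^2H^{-1}q\\
&\le\|v\|_2^2+q^\top(H^{-1}-I)q .
\end{aligned}$$
Also $\|v\|_2^2\le\lambda\|v\|_{Q^{-1}}^2$ and $(H^{-1}-I)/\lambda\preceq\beta(I-P_jP_j^\top)$. So the squared distance in $\Lambda$ grows by at most $\beta q^\top(I-P_jP_j^\top)q$.

Since a common base exists, $V\le2n\ell$. Summing Lemma 7 and dividing by $R$ now gives (4.6) with
$$\Xi=10n\ell+15\sum_t\varepsilon_t+5\cdot(\text{total loss}).$$
The inequality holds even with $\sum_t(\Gamma_t+\kappa_t+\frac12\|g_t\|_Q^2)$ added to its left-hand side. Taking $q=0$ and using (4.3), we obtain
$$\mathcal E\le\tilde{\mathrm O}(n)+\mathrm O(\gamma^2\mathcal D/\sqrt R). \tag{4.7}$$

We next count the iterations that are not good. The expected number of type I is at most $4\gamma^{-12}R\mathcal E/n$. By Lemma 10, that of type II is at most $\gamma^{46}R\mathcal E/(Wn)$.

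For type III, consider the sum of the entropies of the rows of $P$, which lies in $[0,n\ln n]$. Row $e$ of $AP$ is a convex combination of $P_e$ and the midpoints $(P_e+P_{e'})/2$, the latter having coefficients $2A(e,e')$. By concavity and Pinsker's inequality, a link operation raises the sum by
$$\Omega\Bigl(\sum_{\{e,e'\}}A(e,e')\|P_e-P_{e'}\|_1^2\Bigr).$$
For a useful probe this is $\Omega(\gamma^{-182}n)$, by (4.1) and the Cauchy–Schwarz inequality. Hence only $\mathrm O(\gamma^{182}\log n)$ useful probes are ever selected.

An epoch has too many probes only with exponentially small probability, since $\pi R/W\ge n^{0.4}$. Apart from this event, Lemma 11 shows that an iteration of type III yields a selected useful probe with probability at least $W/(4R)$. So the expected number of type III is $\mathrm O(\gamma^{182}R\log n/W)=\mathrm O(\gamma^{-12}R)$.

In all, the expected number of iterations that are not good is $\mathrm O(\gamma^{-12}R(1+\mathcal E/n))$. By (3.4) and the Cauchy–Schwarz inequality,
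$$\mathcal D\le\mathrm O(R\nu\log n)+\mathrm O\bigl(\gamma^{-3}\sqrt R\,(n+\mathcal E)\bigr).$$
Substituting this in (4.7) gives $\mathcal E\le\tilde{\mathrm O}(n)+\mathrm O(\mathcal E/\gamma)$. Therefore $\mathcal E=\tilde{\mathrm O}(n)$, $\mathbf E\Xi=\tilde{\mathrm O}(n)$ and $\mathcal D=\tilde{\mathrm O}(Rn/N)$. The bound of Lemma 8 is then $\tilde{\mathrm O}(\gamma^2RL^2)$.

It remains to check that the added operations respect this bound. A probe multiplies the query bound of Lemma 6 by at most $(T'/T)^2=1/\pi$, and $X'\triangle G_i(a)\subseteq Z$. Hence the proof of Lemma 8 covers the probes.

There are $\mathrm O(W)$ compress and link operations in expectation. Each of them, together with the following execution of line 5, takes $\tilde{\mathrm O}(NTn+\gamma^2L^2)$ queries apart from the merging, and adds $\mathrm O(Nn)$ to $\Upsilon$. A merging takes $\mathrm O(k\mu NT'n)=\mathrm O(\gamma^{76}n^{1.4})$ queries. These contributions total $\mathrm o(n^{1.45})$. ∎

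The next lemma shows that the links rarely cross a set $S$ for which $f(S)$ is small. We write $P(S,S^c)$ for the sum of the entries of $P$ with row in $S$ and column outside $S$.

**Lemma 13.** *With probability at least $0.9$, all $j$ and all $S\subseteq E$ satisfy*
$$P_j(S,S^c)=\mathrm O\bigl(\gamma^{-288}n\log n+\gamma^{762}n^{0.45}(f(S)-\bar g(S))\bigr).$$

**Proof.** Fix $S$ and a pair $(X,X')$. For a band $C$, put
$$\tau_C=2\rho^\psi(\bar S\cap C)-|X\cap\bar S\cap C|-|X'\cap\bar S\cap C|,$$
where $\rho^\psi$ is the rank function of $M^\psi$. This integer stays nonnegative during the merging. When a matched pair in $C$ is separated by $\bar S$, it changes by $+1$ or $-1$ with equal probability. Otherwise it does not change. In particular, no pair is separated once $\tau_C=0$.

A simple random walk started at $\tau$ avoids zero for $t$ steps with probability $\mathrm O(\tau/\sqrt t)$. The band has at most $2k$ pairs, so the expected number of separated pairs is $\mathrm O(\sqrt k)$ times the initial value of $\tau_C$. Since $M^\psi$ is a direct sum over the bands and $\rho^\psi\le\rho$, (2.1) gives initially
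$$\sum_C\tau_C\le(f(S)-\partial X(S))+(f(S)-\partial X'(S)).$$
Both $x$ and $x'$ have weight at least $\omega$ in the profile of their iteration $t$. Thus, if that probe is selected,
$$\mathbf EA(S,S^c)=\mathrm O\Bigl(\frac{\sqrt k}{\mu\omega}\Bigr)(f(S)-g_t(S)).$$

Let $A_j$ be the matrix of the $j$-th link operation. Let $\bar A_j$ be its conditional expectation, given everything that precedes the selection. The terms $f(S)-g_t(S)$ are nonnegative and sum to $R(f(S)-\bar g(S))$. Consequently, in every run and for every $S$,
$$\sum_j\bar A_j(S,S^c)=\mathrm O\Bigl(\frac{W\sqrt k}{\pi\mu\omega}\Bigr)(f(S)-\bar g(S))=\mathrm O(\gamma^{279}n^{0.45})(f(S)-\bar g(S)). \tag{4.8}$$

We now pass from $\bar A_j$ to $A_j$, for all $S$ at once. Put $\alpha=\gamma^{-483}$. Starting from $\{E\}$, repeatedly split a part into two sets whenever the $\bar A_j$-weight between them is less than $\alpha$ times the size of the smaller one. Charge each split to its smaller side. The weight between distinct final parts is then $\mathrm O(\alpha n\log n)$. Since no further split is possible, every $S$ differs from a union of parts in at most $\bar A_j(S,S^c)/\alpha$ elements.

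The partition is determined before $A_j$ is drawn. So the $A_j$-weight $U_j$ between distinct parts has expectation $\mathrm O(\alpha n\log n)$. As $A_j$ is doubly stochastic,
$$A_j(S,S^c)\le U_j+\bar A_j(S,S^c)/\alpha\qquad\text{for all }S.$$
With probability at least $0.9$, we have $\sum_jU_j=\mathrm O(W\alpha n\log n)$. Finally, $(AP)(S,S^c)\le A(S,S^c)+P(S,S^c)$ for doubly stochastic matrices. Together with (4.8), this proves the lemma. ∎

**Theorem 14.** *For any two matroids on a common ground set of size $n$, a randomized algorithm always finds a largest common independent set and makes $\tilde{\mathrm O}(n^{3/2-10^{-5}})$ rank queries in expectation.*

**Proof.** First assume that a common base exists, and run the modified algorithm. With probability at least $0.8$, we have $\Xi=\tilde{\mathrm O}(n)$ and the conclusion of Lemma 13 holds. Assume that this is the case. We use (4.6) three times.

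Taking $q=R(\beta W)^{-1/2}\operatorname{sign}(\bar g)$ gives the rough bound
$$\|\bar g\|_1=\tilde{\mathrm O}(n\sqrt{\beta W}/R)\le\gamma^{144}\sqrt n. \tag{4.9}$$

We claim that every $S\subseteq E$ satisfies
$$-\gamma^3\bar g(S)-f(S)\le\tilde{\mathrm O}(n/R). \tag{4.10}$$
If $f(S)\ge\gamma^{147}\sqrt n$, this follows from (4.9). Otherwise Lemma 13 gives
$$P_j(S,S^c)=\mathrm O(\gamma^{-288}n\log n+\gamma^{909}n^{0.95})=\mathrm O(\gamma^{-288}n\log n),$$
because $n^{0.05}=\gamma^{1250}$. Moreover,
$$\chi_S^\top(I-P_jP_j^\top)\chi_S=|S|-\|P_j^\top\chi_S\|_2^2\le2P_j(S,S^c).$$
Since $\beta W=\gamma^{281}$ and $L^2=\lambda R^2$, inequality (4.6) with $q=-L\chi_S$ gives $-L\bar g(S)\le\tilde{\mathrm O}(n)$. As $f(S)\ge0$, the claim follows.

Now let $S_0=\{e:|\bar g(e)|>\gamma^{-3}\}$. By (4.9), $|S_0|\le\gamma^{147}\sqrt n$. Take $q=L\operatorname{sign}(\bar g)$ on $S_0$ and $q=0$ elsewhere. Then (4.6) gives $\sum_{e\in S_0}|\bar g(e)|=\tilde{\mathrm O}(n/L)$.

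Let $b$ be the vector $\gamma^3\bar g$ with its coordinates truncated to $[-1,1]$. The last bound shows that $\|b-\gamma^3\bar g\|_1=\tilde{\mathrm O}(n/R)$. By (4.10) and (2.2) applied to $\gamma^3\bar g$, the offset $b$ satisfies the hypothesis of Corollary 9. Run the algorithm of Section 3 with this offset and $\lambda=T=1$, obtaining $\bar y\in\mathcal P$. Then
$$y=\frac{\gamma^3\bar x+\bar y}{\gamma^3+1}\in\mathcal P\qquad\text{satisfies}\qquad\mathbf E\|\partial y\|_1=\tilde{\mathrm O}(n/L).$$

Lemma 4 converts $y$ into bases of $M_1$ and $M_2$ that differ in at most $\|\partial y\|_1+1$ elements. Their intersection is a common independent set. By Lemma 1, it is augmented to a common base with $\tilde{\mathrm O}(n^2/L)$ queries in expectation.

By Markov's inequality, the whole procedure finds a common base with probability at least $1/2$ within a fixed budget of $\tilde{\mathrm O}(\gamma^2RL^2+n^2/L)=\tilde{\mathrm O}(n^{3/2-10^{-5}})$ queries. We stop it when the budget is exhausted.

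For arbitrary matroids, search for the optimal size by bisection, truncating both matroids to the size being tested. Repeat each test $\mathrm O(\log n)$ times. With probability at least $1-1/n$, the largest set found is optimal. Finally, apply the augmentation of Lemma 1 until optimality is certified. This makes the output always correct and adds $\tilde{\mathrm O}(n)$ queries in expectation. ∎

## 5 Concluding Remarks

The randomized rank-query complexity of matroid intersection has exponent strictly below $3/2$. By the usual reduction on $2n$ elements, the same bound holds for finding a largest independent set in the union of two matroids.

The parameters were chosen so that the inequalities are easy to verify, and the algorithm is not intended for practical use. Whether $n^{1+\mathrm o(1)}$ rank queries suffice is left open.

The proof does not cover the weighted problem of [19]. Lemma 3 is economical because the split weights occupy few levels, and the weights inherited from an earlier scaling phase need not have this property. The same lemma uses rank queries in an essential way, so no improvement for independence oracles is claimed.
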